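# A Short Proof of Linear Convergence for Two-Entity Parallel Assisted Learning With One Smooth Block

Claude

*Autonomous unpublished manuscript*

***Abstract*—In parallel assisted learning (PAL), two entities holding different features exchange blended residuals to improve their separate predictions. The main theorem of Wang et al. asserts that, for additive models and a continuously differentiable, strongly convex empirical risk, these predictions approach the centralized ones at an R-linear rate. Its proof invokes an external theorem on block coordinate descent. How little is needed to obtain the rate directly? We derive it from one rescaling and the definition of strong convexity. We assume mild regularity of the models and the loss, and a locally Lipschitz partial gradient for one of the two entities. A Lipschitz condition is standard in the descent theory behind the original proof, but it is missing from the printed theorem. It cannot simply be dropped: an example with three observations satisfies all the printed assumptions and does not converge R-linearly.**

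***Index Terms*—Alternating minimization, assisted learning, linear convergence, strong convexity.**

## I. INTRODUCTION

Organizations that observe different features of one cohort can often predict better together than alone, even when they cannot pool their data. Parallel Assisted Learning (PAL), proposed by Wang, Zhang, Hong, Yang, and Ding [1], is a protocol for two such entities, each with a private task. They take turns fitting a residual in which both tasks are blended, and later decode their own predictions.

The central guarantee, [1, Theorem 1], states that the loss between a PAL prediction and its centralized counterpart decays geometrically in the number of rounds. The proof identifies PAL with block coordinate descent and then cites a rate theorem, so the reason for the decay lies outside that paper. This leads to our question. *Can the geometric decay be read directly from the definition of strong convexity?*

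It can, provided that the risk is smooth in one entity's parameter. Place the centralized solution at the origin, and let $u$ and $v$ be the parameters of the two entities. The proof rests on the identity

$$(u,\lambda v)=\lambda\,(u/\lambda,\ v),\qquad 0<\lambda<1. \tag{1}$$

Thus, shrinking $v$ is the same as stretching $u$ and then shrinking both. Just after $u$ has been fitted, stretching it costs only a second-order amount. Shrinking both multiplies the excess risk by at most $\lambda$, and strong convexity pays back the cost of the stretch.

### A. Contributions

This work makes two contributions.

- First, we give a self-contained proof of the R-linear rate in [1, Theorem 1], for both entities and for general, not necessarily quadratic, losses. We assume mild regularity and one locally Lipschitz partial gradient (Conditions 1 and 2). The contraction takes two displayed lines and relies on no convergence theorem, error bound, gradient step, or Polyak–Łojasiewicz (PL) inequality.
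- Second, we show that adding a hypothesis is unavoidable, because the printed theorem is false if read literally. Without the Lipschitz condition, the same identity still proves convergence, but the error can decay only polynomially.

### B. Related Work

Assistance through residuals originates in [2], where a single task is learned. Exponential convergence for a related protocol is established in [3].

Linear rates for block coordinate descent with a Lipschitz gradient go back at least to Luo and Tseng [4]. For two blocks, the shortest earlier proof we know is that of Beck and Tetruashvili [5], which also needs smoothness in only one block. It has three parts. An exact fit is compared with a gradient step, which bounds the decrease in risk by a partial gradient norm. Optimality in the other block turns this into the full gradient norm. The PL inequality, obtained by minimizing the first-order lower bound of a strongly convex function, turns that norm into excess risk. Composite objectives are treated in [6], [7]. Our proof also uses a quadratic upper bound and the optimality of the preceding fit. However, it never passes through gradient norms, so both the gradient step and the PL inequality disappear.

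Testing an exact minimization against a point on the segment toward the optimum is a known device, used by Nesterov [8] and Mairal [9]. To apply it to two blocks, [9] first needs smoothness of the partially minimized objective. The closest argument we know is that of Both [7, Theorem 4.1], who moves a single block toward its optimal value, as we do. He evaluates this move by first-order expansions and the smoothness of the *moving* block. We evaluate it by (1) and the smoothness of the *resting* block, a step that we have not seen elsewhere.

Section II describes the protocol and states the theorem. Section III examines the smoothness condition, and Section IV concludes. The proofs are in the appendices.

## II. CONVERGENCE OF PAL

### A. Notation

Entities A and B are indexed by $I=\{a,b\}$. Entity $i$ holds features $x_i$, labels $y_i\in\mathbb R^n$, and a model $f_{i,\theta}$ with $\theta\in\Theta_i$. We write $\ell$ for the loss, $\mathbb E_n$ for the sample average, and $\|\cdot\|$ for the Euclidean norm. A sequence $c_k$ converges *R-linearly* to zero if $|c_k|\le\gamma\rho^k$ for some $\gamma>0$ and $\rho\in(0,1)$. A function $F$ is *strongly convex* if, for some $\mu>0$,

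$$F(\lambda z+(1-\lambda)z')\le\lambda F(z)+(1-\lambda)F(z')-\frac\mu2\lambda(1-\lambda)\|z-z'\|^2$$

for all $z,z'$ and all $\lambda\in(0,1)$.

### B. Problem Formulation

We restate [1, Algorithm 1] in terms of running totals of parameters, initialized as in [1, Appendix A]. Each entity $i$ first fits its own labels, obtaining a parameter $\hat\theta_i$ and a residual $r_i=y_i-f_{i,\hat\theta_i}(x_i)$. It also chooses a weight $\tau_i$, with $\tau_a\tau_b\ne1$.

*Training:* There is one run for each $j\in I$. Let $i$ denote the other entity. The run starts from the residual $r=r_j+\tau_ir_i$ and the totals $\beta_j=\hat\theta_j$, $\beta_i=\tau_i\hat\theta_i$. In every round, first $i$ and then $j$ performs a *fit*. In a fit, the acting entity $h$ computes

$$\theta^+=\arg\min_{\theta\in\Theta_h}\mathbb E_n\,\ell\big(r,f_{h,\theta}(x_h)\big),$$

adds $\theta^+$ to $\beta_h$, subtracts $f_{h,\theta^+}(x_h)$ from $r$, and passes $r$ on.

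*Prediction:* Fix a future observation $(x_a^f,x_b^f)$. After $k$ rounds, run $j$ outputs $p_j=f_{a,\beta_a}(x_a^f)+f_{b,\beta_b}(x_b^f)$. Entity $j$ then decodes

$$\hat y_j^{(k)}=\frac{p_j-\tau_ip_i}{1-\tau_a\tau_b}. \tag{2}$$

*Oracle:* The blended label of run $j$ is $\tilde y_j=y_j+\tau_iy_i$, and its centralized risk is

$$F_j(\beta_a,\beta_b)=\mathbb E_n\,\ell\big(\tilde y_j,\ f_{a,\beta_a}(x_a)+f_{b,\beta_b}(x_b)\big).$$

The oracle prediction $y_j^f$ is given by (2) with the totals of the two runs replaced by the minimizers of $F_a$ and $F_b$.

### C. Theoretical Justification

The following are the four assumptions of [1].

*Assumption 1:* Each task's regression function is the sum of one model from each entity.

*Assumption 2:* We have $\ell(y,\hat y)=s(y-\hat y)$, where $s\ge0$ and $s(0)=0$.

*Assumption 3:* For each $i$ and all $\theta,\theta'\in\Theta_i$, we have $f_{i,\theta+\theta'}=f_{i,\theta}+f_{i,\theta'}$.

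*Assumption 4:* Each $F_j$ is continuously differentiable and strongly convex.

We make two further conditions explicit.

*Condition 1 (Regularity):* Each $\Theta_i$ is a Euclidean space, each $f_{i,\theta}(x)$ is continuous in $\theta$, and $s(t)=O(|t|^\alpha)$ as $t\to0$ for some $\alpha>0$.

*Condition 2 (One smooth block):* For each $j$, there is at least one entity $h$ with the following property. For every bounded set there is a constant $L$ such that

$$\|\nabla_{\beta_h}F_j(\beta)-\nabla_{\beta_h}F_j(\beta')\|\le L\|\beta-\beta'\|$$

whenever $\beta,\beta'$ lie in that set and differ only in block $h$.

***Theorem 1:*** *Suppose that Assumptions 2–4 and Conditions 1 and 2 hold. For every fixed future observation and each $j\in\{a,b\}$, the loss $\ell(\hat y_j^{(k)},y_j^f)$ converges R-linearly to zero as $k\to\infty$.*

The proof is in Appendix A. Assumption 1 is not needed.

*Remark 1 (The two conditions):* The proof in [1] tacitly uses regularity of the kind in Condition 1 when it rescales parameters, and again when it passes from parameter errors to losses. The bound on $s$ holds with $\alpha=1$ whenever $s$ is convex or is differentiable at zero. Condition 2 is weaker than the global Lipschitz hypotheses in [4], [5]. For models linear in $\theta$, it holds for the quadratic loss and for every twice continuously differentiable $s$. Section III shows that it cannot be deleted.

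*Remark 2 (Which fit contracts):* Suppose that the risk is $\mu$-strongly convex and that the partial gradient in $u$ is globally Lipschitz in $u$ with constant $L>\mu$. The known argument gains the factor $1-\mu/L$ in excess risk during the fit of $u$ [7, Eq. (4.2)]. Ours gains it during the fit of $v$. The two estimates therefore multiply. Every round after the first gains $(1-\mu/L)^2$, whereas [5], [7] give $1-\mu/L$ when only one block is smooth.

*Remark 3 (Multiple entities):* The algorithm and theorem of [1] are stated for $I=\{a,b\}$, and our simplification concerns that case. For the $m$-entity extension sketched in [1, Remark 8], we record the classical argument in the style of [4]. Assume cyclic fits, an invertible decoding matrix, and a full gradient that is $L$-Lipschitz on the initial sublevel set. Let $G$ be the excess risk, and let one round take $z$ to $z'$. Strong convexity in each block gives $G(z)-G(z')\ge\frac\mu2\|z-z'\|^2$. Each partial gradient vanishes at an intermediate state within distance $\|z-z'\|$ of $z'$. The PL inequality $2\mu G\le\|\nabla G\|^2$ then yields

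$$2\mu G(z')\le mL^2\|z-z'\|^2\le\frac{2mL^2}{\mu}\big(G(z)-G(z')\big),$$

so $G$ again decays geometrically.

## III. INFLUENCE OF SMOOTHNESS

The next result describes what remains true when Condition 2 is removed. It is not used in the proof of Theorem 1.

***Proposition 1:***

*(i) Under Assumptions 2–4 and Condition 1, $\ell(\hat y_j^{(k)},y_j^f)\to0$ for each $j\in\{a,b\}$.*

*(ii) There is an instance with $n=3$, satisfying Assumptions 1–4 and Condition 1, in which*

$$\max_{j\in\{a,b\}}\ell\big(\hat y_j^{(k)},y_j^f\big)\ge\frac1{8(16k+1)^2}\qquad\text{for all }k\ge1.$$

*In particular, Assumptions 1–4 alone do not imply the R-linear rate.*

Part (i) also follows from classical results on block minimization [10], but we obtain it from (1). Part (ii) uses a loss whose derivative is Hölder continuous but not Lipschitz. Sublinear upper bounds for randomized block methods in that regime appear in [11].

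## IV. CONCLUSION

For two entities with regular additive models and a strongly convex risk that is smooth in one block, the linear convergence of PAL has a one-step explanation. An entity can always shrink its error toward the oracle, and this move equals a cheap stretch of its partner's error followed by a shrinkage of both. Mere continuous differentiability preserves convergence but not the rate. It would be interesting to find an equally short rescaling argument for three or more entities.

## APPENDIX A
## PROOF OF THEOREM 1

*Proof:* Each $f_{i,\theta}(x)$ is additive and continuous in $\theta$, hence linear in $\theta$. Fix a run $j$. The identity $r=\tilde y_j-f_{a,\beta_a}(x_a)-f_{b,\beta_b}(x_b)$ holds at the start and is preserved by every fit. By Assumption 2, each fit therefore minimizes $F_j$ over the acting entity's total, with the other total held fixed.

Let the state $z=(u,v)$ be the pair of totals minus the minimizer of $F_j$, where $u$ is the block named in Condition 2. Let $G(z)\ge0$ be the excess of $F_j$ over its minimum, so that $G(0)=0$. Strong convexity between $z$ and $0$ reads

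$$G(\lambda z)\le\lambda\Big[G(z)-\frac\mu2(1-\lambda)\|z\|^2\Big],\qquad0<\lambda<1. \tag{3}$$

The bracket is thus nonnegative, and letting $\lambda\to0$ gives $G(z)\ge\frac\mu2\|z\|^2$. Since no fit increases $G$, all states lie in some ball $\|z\|\le D$. Choose $L\ge2\mu$ as in Condition 2 for the ball $\|z\|\le2D$, and set $\lambda=1-\mu/L\in[\frac12,1)$.

Consider a state $(u,v)$ in which $u$ has just been fitted, and put $w=u/\lambda$. Then $\|(w,v)\|\le2D$ and $w-u=(1-\lambda)w$. The partial gradient in $u$ vanishes at $(u,v)$, so integrating its Lipschitz bound from $u$ to $w$ gives

$$G(w,v)-G(u,v)\le\frac L2\|w-u\|^2=\frac\mu2(1-\lambda)\|w\|^2. \tag{4}$$

The next fit, $v^+$, is at least as good as $\lambda v$. By (3) at $z=(w,v)$, followed by (4),

$$G(u,v^+)\le G(\lambda w,\lambda v)\le\lambda\Big[G(w,v)-\frac\mu2(1-\lambda)\|w\|^2\Big]\le\lambda\,G(u,v). \tag{5}$$

In $k$ rounds, a fit of $v$ follows a fit of $u$ at least $k-1$ times. Hence the state $z_k$ after $k$ rounds satisfies $\frac\mu2\|z_k\|^2\le G(z_k)\le\lambda^{k-1}G(z_0)$.

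Finally, take the larger $\lambda$ of the two runs. By (2), $\hat y_j^{(k)}-y_j^f$ is a fixed linear function of their two states, so it is $O(\lambda^{k/2})$. Condition 1 then gives $\ell(\hat y_j^{(k)},y_j^f)=O(\lambda^{\alpha k/2})$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 1

*Proof:* (i) Use the notation of Appendix A, with $u$ now either block. Inequality (3), the bound $G(z)\ge\frac\mu2\|z\|^2$, and the boundedness of the states did not use Condition 2.

The values of $G$ along the run decrease to some $g\ge0$. Among the states that immediately follow a fit of $u$, choose a convergent subsequence $(u_t,v_t)\to(u,v)$. By continuity, $G(u,v)=g$ and $\nabla_uG(u,v)=0$. For every $\lambda\in(0,1)$, optimality of the next fit, together with (1) and (3), gives

$$g\le G(u_t,\lambda v_t)\le\lambda\,G(u_t/\lambda,v_t).$$

Letting $t\to\infty$, we obtain $g\le\lambda G(u/\lambda,v)$. The right-hand side is $\lambda g+o(1-\lambda)$ as $\lambda\to1$, so $g=0$. Therefore the states of both runs tend to zero, and the claim follows from (2) and Condition 1.

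(ii) Take $f_{i,\theta}(x)=\theta x$ with $\theta\in\mathbb R$, the weights $\tau_a=-1$ and $\tau_b=1$, and

$$s(t)=\tfrac12t^2+\tfrac23|t|^{3/2},$$

$$x_a=(1,0,0)^{\mathsf T},\quad x_b=(-1,1,1)^{\mathsf T},\quad y_a=(1,0,-2)^{\mathsf T},\quad y_b=0.$$

These data can arise from $y_a=-x_b+\varepsilon$ and $y_b=0$, with noise uniform on $\{-1,0,1\}$, so Assumption 1 holds. Assumptions 2 and 3 and Condition 1 are immediate. Assumption 4 holds because $s$ is continuously differentiable and strongly convex, and $x_a,x_b$ are linearly independent.

In run $a$, write $u=\beta_a$ and $v=\beta_b+1$. Then

$$3F_a=s(u-v)+s(1-v)+s(1+v),$$

which is minimized at $u=v=0$. The local fits are $\hat\theta_a=1$ and $\hat\theta_b=0$, so the run starts at $(1,1)$. Every fit by A sets $u=v$. Thus the state after $k$ rounds is $(v_k,v_k)$, where $v_0=1$ and $v_k$ is the zero of the increasing function

$$v\mapsto s'(1+v)-s'(1-v)-s'(v_{k-1}-v).$$

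If $0<v_{k-1}\le1$, this function is negative at $0$ and positive at $v_{k-1}$. By induction, $0<v_k<v_{k-1}\le1$. Since $s'(t)=t+\sqrt t$ for $t\ge0$,

$$\sqrt{v_{k-1}-v_k}\le s'(v_{k-1}-v_k)=2v_k+\sqrt{1+v_k}-\sqrt{1-v_k}\le4v_k.$$

It follows that $v_{k-1}-v_k\le16v_kv_{k-1}$, that is, $1/v_k\le1/v_{k-1}+16$. Hence $v_k\ge1/(16k+1)$.

Take the future observation $(x_a^f,x_b^f)=(0,1)$, and let $e_j=\hat y_j^{(k)}-y_j^f$. By (2), $e_a+e_b$ equals the error in the output $p_a$, which is $v_k$. So $\max_j|e_j|\ge v_k/2$, and $s(t)\ge t^2/2$ gives the stated bound. The two losses therefore cannot both converge R-linearly. ∎
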